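# Binary Pseudo-Independent Models without Recursive Embedding: Classification and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang, Hu, Cercone and Hamilton showed that the coverage graph of the pseudo-independent (PI) submodels of a domain model is acyclic. We determine how much more can be said for pairwise independent models in which no PI submodel is embedded in another.

With three-valued variables, every DAG is the coverage graph of such a model. With binary variables, the possible families of PI submodels are exactly the circuit families of simple binary matroids. When the binary model is also strictly positive, we classify the distributions themselves. They are products of noisy parity checks at the vertices of a rooted graph of a specified kind.

It follows that a strictly positive, pairwise independent model on $n$ binary variables with more than $4(n-1)/5$ three-variable PI submodels must contain a recursive embedding. This bound is attained whenever $n\equiv1\pmod 5$. The classified models also include a counterexample to the stated learning guarantee for the RML algorithm.

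**Keywords:** belief networks, pseudo-independent models, conditional independence, matroids.

## 1 Introduction

In a PI model, a set of variables can be collectively dependent although its proper subsets show no dependence. Such models defeat single-link search for belief networks [10]. When one PI submodel is embedded in another, even multi-link search has to backtrack, which led to the RML algorithm [5].

Xiang, Hu, Cercone and Hamilton [9] asked how several PI submodels interact within one model. Their answer [9, Theorem 13] is that a directed graph recording which submodels cover links of which others is acyclic. They also found a recursive embedding in survey data, in a model over binary variables. This leaves open which arrangements of PI submodels can occur, and when recursive embedding is unavoidable.

Existing results on independence patterns do not settle these questions. The mutually independent sets of binary variables can form any simplicial complex containing all singletons; see Boege, Petrović and Sturmfels [3]. At the other extreme, binary variables whose joint entropies are all whole numbers of bits define a binary matroid; see Abbe and Spirkl [1] and the earlier work they discuss. That hypothesis makes each variable of a minimal dependent set a function of the others, so it allows no noise.

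We show that for pairwise independent binary variables, the absence of recursive embedding already forces a binary matroid. No assumption on entropies, marginals or interaction strengths is needed. If every configuration has positive probability, it forces much more: the distribution is a product of noisy parity checks, with each variable in at most two checks. Our main result, Theorem 11, describes these distributions exactly. We do not classify models whose PI submodels contain dependent pairs.

Section 2 gives the background. Section 3 treats the interaction of PI submodels in binary and ternary domains. Section 4 classifies the strictly positive binary models, and Section 5 derives the sharp bound. Section 6 gives the counterexample for RML.

## 2 Overview of PI models

A *probabilistic domain model* (PDM) is a distribution $P$ over a finite nonempty set $N$ of discrete variables. Every value of a single variable has positive probability. The PDM is *strictly positive* if every configuration of $N$ does. We write $A-x$ and $A+x$ for deleting and adding an element, and $\oplus$ for symmetric difference.

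For $A\subseteq N$, let $f_A=P(A)/\prod_{x\in A}P(x)$. Let $E_x$ denote averaging over $x$ by its marginal, and $E_0$ averaging over all variables in this way. Thus $E_xf_A=f_{A-x}$. The set $A$ is *independent* if $f_A=1$.

Two variables $i,j\in A$ form a *separated pair* of $A$ if they are conditionally independent given $A-i-j$, that is, if
$$f_A\,f_{A-i-j}=f_{A-i}\,f_{A-j}.\tag{1}$$
Where $f_{A-i-j}$ vanishes, so do the other three densities.

A set of at least two variables is *collectively dependent* if it has no separated pair. By the weak union axiom, this agrees with the definition in [9]. A *circuit* is a minimal set that is not independent. By (1), every circuit is collectively dependent. The circuits with at least three variables are the full PI models of [9].

**Definition 1 (Non-recursive model)** *A PDM is* non-recursive *if no collectively dependent set properly contains another. Equivalently, every set of at least two variables is a circuit or has a separated pair.*

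In a pairwise independent PDM, the *PI submodels* are the collectively dependent sets, including $N$ itself when it qualifies. Such a PDM is non-recursive exactly when no PI submodel is embedded in another. Every pair within a PI submodel is a *colored link*. The link is *uncovered* in that submodel if no smaller PI submodel contains it. The *coverage DAG* has an arc from a submodel $S$ to a submodel $S'$ when $|S\cap S'|\ge2$ and $|S|>|S'|$.

For a binary variable $x$, let $\chi_x$ be its standardization to mean zero and variance one. It takes one positive and one negative value, and
$$\chi_x^2=1+\gamma_x\chi_x,\qquad \gamma_x=E\chi_x^3 .$$
Call $x$ *fair* if its two values are equally likely, that is, if $\gamma_x=0$. Put $\chi_S=\prod_{x\in S}\chi_x$ and $\rho_S=E_P\chi_S$. The functions $\chi_S$ are orthonormal under $E_0$, so
$$f_A=\sum_{S\subseteq A}\rho_S\chi_S .$$
The circuits are therefore the minimal nonempty sets $C$ with $\rho_C\ne0$, and $f_C=1+\rho_C\chi_C$.

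Let $\nabla_xg$ be the value of a function $g$ at $\chi_x>0$ minus its value at $\chi_x<0$, and let $\nabla_S=\prod_{x\in S}\nabla_x$. We use three elementary facts about binary variables.

**(F1)** If $i,j$ are independent both marginally and given $e$, then one of $i,j$ is independent of the other two variables jointly. This is trivial for constant $e$. Otherwise it follows from $\operatorname{corr}(i,j)=\operatorname{corr}(i,e)\operatorname{corr}(e,j)$. The fact is classical [2], and related transitivity properties of binary models appear in [4].

**(F2)** For nonempty $S$, the number $\nabla_S\log(1+c\chi_S)$ is strictly increasing in $c$ wherever it is defined, and is zero at $c=0$. Indeed, each summand $\operatorname{sign}(\chi_S)\log(1+c\chi_S)$ has these properties.

**(F3)** In a strictly positive PDM, $|\rho_C|<1$ for every circuit $C$. For $x\in C$, both $\chi_x$ and $\chi_{C-x}$ have second moment one. Equality in the Cauchy–Schwarz inequality would make $x$ a function of $C-x$.

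## 3 How do PI submodels interact?

In Lemmas 2–4, the PDM is binary and non-recursive, and zero probabilities are allowed. Lemma 2 lets us ignore variables that lie in no circuit.

**Lemma 2** *If $x\in A$ lies in no circuit contained in $A$, then $f_A=f_{A-x}$.*

*Proof.* We use induction on $|A|$. The case $|A|=1$ is trivial. Otherwise $A$ is not a circuit, so it has a separated pair $i,j$. If $x$ is one of them, say $i$, then $f_{A-j}=f_{A-i-j}$ by induction, and (1) gives the claim. If not, the other three densities in (1) do not depend on $x$, so neither does $f_A$. ∎

Lemma 3 shows that one variable added to an independent set creates at most one circuit.

**Lemma 3** *If $A-e$ is independent, then $f_A=1$ or $f_A=f_C$ for a circuit $C$. In particular, $A$ contains at most one circuit.*

*Proof.* We use induction on $|A|$. We may assume that $A$ is neither independent nor a circuit, so it has a separated pair $i,j$. If $e$ is one of them, say $j$, then (1) gives $f_A=f_{A-i}$ and we are done.

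Otherwise fix the values of $A-i-j-e$. Given these values, $i$ and $j$ are independent, with their original marginals. They are also independent given $e$. By (F1), $f_A$ does not depend on one of $i,j$ at these values. Hence, everywhere,
$$\nabla_i\nabla_jf_A=0\qquad\text{and}\qquad(\nabla_if_A)(\nabla_jf_A)=0 .$$

The first identity says that $\rho_S=0$ whenever $\{i,j\}\subseteq S\subseteq A$. By induction, each of $A-i$ and $A-j$ contains at most one nonempty set with a nonzero coefficient. The lemma can therefore fail only if
$$f_A=1+\rho_C\chi_C+\rho_{C'}\chi_{C'},\qquad i\in C\setminus C',\quad j\in C'\setminus C,$$
with both coefficients nonzero. Then $\nabla_if_A$ and $\nabla_jf_A$ vanish nowhere, which contradicts the second identity. ∎

By Lemma 3, if distinct circuits $C,C'$ contain $e$, then $(C\cup C')-e$ contains a circuit. This is the circuit elimination axiom, so the circuits define a matroid [7]. The *nullity* of $A$ is the least number of elements whose deletion makes $A$ independent. Lemma 4 describes the sets of nullity two.

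**Lemma 4** *A set $A$ of nullity two contains either exactly two circuits, which are disjoint, or exactly three, each the symmetric difference of the other two. In both cases some two of them, $C$ and $C'$, satisfy*
$$f_A=f_Cf_{C'}\qquad\text{and}\qquad\rho_{C\oplus C'}=\rho_C\rho_{C'} .$$

*Proof.* By Lemma 2 we may assume that $A$ is a union of circuits. Deleting any one element then leaves nullity one. Let $i,j$ be a separated pair. By Lemma 3, $f_{A-j}=f_C$ and $f_{A-i}=f_{C'}$ for circuits $C,C'$.

If $C=C'$, then (1) gives $f_A=f_C$, so $A$ has nullity one. Hence $C\ne C'$. It follows that $i\in C$, $j\in C'$, and $A-i-j$ is independent. By (1),
$$f_A=f_Cf_{C'}=1+\rho_C\chi_C+\rho_{C'}\chi_{C'}+\rho_C\rho_{C'}\chi_{C\oplus C'}\prod_{x\in C\cap C'}(1+\gamma_x\chi_x).$$
All sets arising from the last term contain both $i$ and $j$, so nothing cancels. The minimal nonempty sets with nonzero coefficients are $C$, $C'$ and, when these two intersect, $C\oplus C'$. ∎

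Theorem 5 identifies all possible arrangements in a binary domain.

**Theorem 5** *A family of subsets of $N$ is the family of collectively dependent sets of a non-recursive binary PDM if and only if it is the family of circuits of a loopless binary matroid. The PDM is pairwise independent exactly when the matroid is simple.*

*Proof.* The matroid of a PDM is loopless because single variables are independent sets. Tutte's theorem says that a matroid is binary if and only if it has no $U_{2,4}$ minor [7]. Such a minor would arise by restricting to a set $A$ and contracting an independent subset. Then $A$ would have nullity two and at least four circuits, contrary to Lemma 4.

Conversely, represent a loopless binary matroid by vectors $a_x$ over $\mathrm{GF}(2)$. Let the variable $x$ be $\langle a_x,\xi\rangle$, where $\xi$ is a uniform random vector. The circuits of this PDM are those of the matroid. If $A$ properly contains a circuit $C$, choose $i\in C$ and $j\in A\setminus C$. Then $i$ is a function of $A-i-j$, so $i,j$ is a separated pair.

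The last assertion says only that there are no circuits of size two. ∎

The argument that produced this separated pair applies to every model with integer entropies. Theorem 5 therefore contains the binary result quoted from [1].

Theorem 6 shows that a third value destroys the matroid structure. It also shows that for ternary variables, no restriction on the coverage graph can be added to acyclicity.

**Theorem 6** *Every nonempty DAG is the coverage DAG of a strictly positive, pairwise independent, non-recursive PDM over three-valued variables.*

*Proof.* We build a set $S_a$ for each node $a$. Give each adjacent pair of nodes two shared variables, and each nonadjacent pair one. Add at least three private variables to each set, choosing their numbers so that sizes decrease along a topological order. Each variable lies in at most two sets.

Take uniform marginals. For $x\in S_a$, let $\varphi_{x,a}$ be the function of $x$ with values $(1,-1,0)$ or $(\frac12,\frac12,-1)$. Use different functions for the two sets containing a shared variable. Define
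$$f_N=\prod_a\Big(1+\tfrac12\prod_{x\in S_a}\varphi_{x,a}\Big).$$
The two functions are orthogonal and have mean zero. Averaging over $x$ therefore deletes exactly the factors involving $x$. Thus $f_N$ is a positive density with uniform marginals, and $f_A$ is the product of the factors with $S_a\subseteq A$.

The circuits are the sets $S_a$. If $A$ properly contains $S_a$, a private variable of $S_a$ and any variable of $A\setminus S_a$ form a separated pair. So the $S_a$ are the only PI submodels. Their sizes and intersections give the required DAG. ∎

With two or more nodes, these circuits violate the elimination axiom.

## 4 Strictly positive binary models

A *rooted graph* on $A$ is a connected multigraph $H$ whose edge set is $A$, with a distinguished vertex $r$. Thus variables are edges here, unlike in a belief network. The vertices other than $r$ are *checks*. By convention all loops are attached to $r$.

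For a vertex set $U$, let $\delta(U)$ be the set of edges with exactly one end in $U$. A *bond* is a minimal nonempty set of this form. The *star* of a check $v$ is $\delta(v)$. The stars are distinct because $H$ is connected, and they determine $H$. Two edges *meet* if they have a check as a common end.

In the contraction $H/g$, the merged vertex is the root if an end of $g$ was the root. Contracting a loop deletes it.

**Definition 7 (Check model)** *A rooted graph $H$ is* admissible *if $H-U$ is connected for every connected set $U$ of checks. Given a bridgeless admissible graph $H$ on $N$, choose binary marginals such that every edge on a cycle of $H-r$ is fair. A* check model *is given by*
$$f_N=\prod_{v\ne r}\big(1+\theta_v\chi_{\delta(v)}\big),\tag{2}$$
*where each $\theta_v$ is nonzero and each factor is everywhere positive.*

When all variables are fair, (2) has a simple description. Draw independent signs with means $\theta_v$. Then draw the edge signs uniformly, subject to their product at each check $v$ being the sign drawn for $v$. These are noisy versions of Tseitin's parity constraints [8]. Any graph in which every check is adjacent to the root is admissible.

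Marginalization corresponds to contraction. Averaging (2) over a loop changes nothing, and averaging over an edge $rv$ deletes the factor at $v$. If $g$ joins checks $v,w$, and $K$ is the set of other edges joining them, averaging over $g$ replaces their two factors by
$$h=1+\theta_v\theta_w\,\chi_{\delta(\{v,w\})}\prod_{k\in K}\chi_k^2 .\tag{3}$$
For fair variables this is the familiar series rule for Ising couplings.

Lemma 8 is the easier half of the classification.

**Lemma 8** *A check model is a strictly positive non-recursive PDM with the chosen marginals. Its circuits are the bonds of $H$.*

*Proof.* The edges of $K$ in (3) lie on cycles of $H-r$, so their squares $\chi_k^2$ equal one. Averaging over $g$ thus gives a product of the form (2) for $H/g$. Contraction preserves all the conditions of Definition 7.

Contracting every edge shows that $E_0f_N=1$. Contracting all but one edge leaves a loop, since there are no bridges, so the marginals are as chosen. In general, $f_A$ is the product for $H_A=H/(N\setminus A)$.

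Let $A$ be collectively dependent. Every two edges of $H_A$ meet, since otherwise no factor involves both. Choose an edge $rv$ with $v$ a check. All edges are then incident with $v$, and admissibility forces $r,v$ to be the only vertices. Hence $A$ is a bond of $H$. Conversely, a bond $A$ has $f_A=1+\theta\chi_A$ with $\theta\ne0$, so it is a circuit. ∎

For the other half, fix a strictly positive non-recursive binary PDM. Induction using (1) shows that each $\log f_A$ is an integer combination of the functions $\log f_C$, with $C$ a circuit. Consequently,
$$\nabla_S\log f_A=0\quad\text{unless $S$ is contained in a circuit.}\tag{4}$$

Say that a rooted graph $H$ on $A$ *represents* $A$ if its stars are circuits and $f_A$ is a product as in (2), with nonzero weights and positive factors. We do not assume admissibility or fairness. No circuit contains another, so by (F2) the stars are exactly the circuits $C\subseteq A$ with $\nabla_C\log f_A\ne0$. The representing graph is therefore unique.

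Lemma 9 shows that the conditions we did not assume hold automatically.

**Lemma 9** *Let $H$ represent $A$. Then $H/g$ represents $A-g$ for every $g\in A$, and weights multiply when two checks merge. Moreover, $H$ is admissible and bridgeless, $\theta_v=\rho_{\delta(v)}$ for every check, and every edge on a cycle of $H-r$ is fair.*

*Proof.* For the first assertion, only the case (3) needs an argument. The set $Z=\delta(v)\oplus\delta(w)$ is nonempty. It contains a circuit because the matroid is binary.

The function $\log h$ is $\log f_{A-g}$ minus the logarithms of the other factors. By (4), $\nabla_S\log h=0$ unless $S$ lies in a circuit. By (F2), $\nabla_Z\log h\ne0$. So $Z$ both contains and lies in a circuit, and is itself a circuit.

If some $k\in K$ were not fair, $\chi_k^2$ would take two different values. Then (F2) would give $\nabla_{Z+k}\log h\ne0$, although $Z+k$ lies in no circuit. Hence all edges of $K$ are fair, and $h=1+\theta_v\theta_w\chi_Z$. This proves the first assertion.

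Contracting a connected set $U$ of checks now shows that $\delta(U)$ is a circuit. A component $W$ of $H-U$ avoiding $r$ would give a circuit $\delta(W)$ properly contained in $\delta(U)$. So $H$ is admissible. A bridge would give a circuit of size one. Contracting all edges outside $\delta(v)$ shows that $\theta_v=\rho_{\delta(v)}$.

Finally, let $k$ lie on a cycle of $H-r$. Contract that cycle to two parallel edges, one of which is $k$. The argument about $K$ shows that $k$ is fair. ∎

Applying Lemma 9 to a graph with two checks gives the following fact.

**(F4)** Suppose $f_A=f_Cf_{C'}$ for distinct intersecting circuits $C,C'\subseteq A$. Then $C\oplus C'$ is a circuit with coefficient $\rho_C\rho_{C'}$. If $|C\cap C'|\ge2$, all elements of $C\cap C'$ are fair.

We shall build representing graphs by gluing two smaller ones. Lemma 10 excludes the three possible obstacles.

**Lemma 10** *Let $i,j$ be a separated pair of $A$, and put $R=A-i-j$. Suppose that $H_1$ represents $A-j$, that $H_2$ represents $A-i$, and that neither $i$ nor $j$ is a loop. Let $H_0=H_1/i=H_2/j$ be the graph representing $R$. Let $u$ and $w$ be the vertices of $H_0$ formed from the ends of $i$ and of $j$, respectively. Then none of the following holds.*

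*(a) $u=w\ne r$.*

*(b) $u=w=r$, and some non-loop edge $e$ of $H_0$ meets $i$ in $H_1$ and meets $j$ in $H_2$.*

*(c) $u\ne w$, and some $e\in R$ is parallel to $i$ in $H_1$ and to $j$ in $H_2$.*

*Proof.* Take a counterexample with $|A|$ minimum.

*Step 1: $H_0$ has exactly one check.* Call a non-loop edge $g$ of $H_0$ *removable* if it fails to meet $i$ in $H_1$ or fails to meet $j$ in $H_2$. In the second case $f_{A-i}/f_R$ does not involve $g$, so
$$f_{A-g}=f_{A-j-g}\cdot\frac{f_{A-i}}{f_R}.$$
The first factor does not involve $j$ and the second does not involve $i$. Thus $i,j$ is a separated pair of $A-g$. The first case is symmetric. The three graphs for $A-g$ are obtained by contracting $g$, and $i,j$ remain non-loops. By minimality, contracting a removable edge cannot preserve (a), (b) or (c).

A non-loop edge that is not removable is incident with both $u$ and $w$. We consider the three cases.

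- In case (a), $H_0-u$ is connected. If it had two or more vertices, it would contain a removable edge whose contraction preserves (a).
- In case (c), if $H_0$ had three or more vertices, some non-loop edge would not join $u$ to $w$. This edge is removable, and its contraction preserves (c).
- In case (b), $e$ joins $r$ to a check $z$. Suppose $z'$ is another check of $H_0$. The circuit $\delta(z')$ is not contained in the star of $H_1$ that contains $i$, so some $g\in\delta(z')$ is removable. Since $g$ has the end $z'$, contracting it neither makes $e$ a loop nor merges the check at $i$ or at $j$ with the root. So (b) is preserved.

Thus $H_0$ has one check. Let $\Phi$ be its star, so that $f_R=f_\Phi$.

*Step 2: cases (b) and (c).* We first show that
$$f_A=f_{C_1}f_{C_2}f_{C_3}$$
for three circuits that all contain $e$, where some $a_1$ lies only in $C_1$ and some $a_2$ lies only in $C_2$.

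In case (b), let $C_1,C_2$ be the stars containing $i,j$, and take $C_3=\Phi$, $a_1=i$ and $a_2=j$. In case (c), assume by symmetry that $w=r$. Let $C_2$ be the star containing $j$, and take $a_2=j$. The two stars of $H_1$ have symmetric difference $\Phi$. Choose $a_1\in\Phi\setminus C_2$, and name those stars $C_1,C_3$ so that $a_1\in C_1$. In both cases (1) gives the product.

Write $\rho_l=\rho_{C_l}$. Averaging over $a_2$ or over $a_1$ and applying (F4), we find that $C_1\oplus C_3$ and $C_2\oplus C_3$ are circuits, with coefficients $\rho_1\rho_3$ and $\rho_2\rho_3$.

Next expand $E_0[\chi_{C_1\oplus C_2}f_A]$. Because of $a_1$ and $a_2$, only the terms using both $\chi_{C_1}$ and $\chi_{C_2}$ survive. Hence
$$\rho_{C_1\oplus C_2}=\rho_1\rho_2\big(1+\rho_3\,E_0[\chi_{C_1\cup C_2}^2\,\chi_{C_3}]\big).$$
The last expectation is zero unless $C_3\subseteq C_1\cup C_2$, in which case it equals $\prod_{x\in C_3}\gamma_x$. In that case a second element of $C_3$ lies with $e$ in $C_1\cap C_3$ or in $C_2\cap C_3$, so $\gamma_e=0$ by (F4). Thus $\rho_{C_1\oplus C_2}=\rho_1\rho_2$ in either case.

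Averaging $f_A$ over $a_1,a_2,e$ gives one. So $A-e$ has nullity at most two. It contains the circuits $C_1\oplus C_3$ and $C_2\oplus C_3$, so its nullity is exactly two. By Lemma 4, one of $\rho_1\rho_2$, $\rho_1\rho_3$, $\rho_2\rho_3$ is the product of the other two. Then $\rho_l^2=1$ for some $l$, contrary to (F3).

*Step 3: case (a).* Here $f_{A-j}=f_Bf_{B'}$ and $f_{A-i}=f_Cf_{C'}$ for circuits with
$$i\in B\cap B',\qquad j\in C\cap C',\qquad B\oplus B'=C\oplus C'=\Phi .$$
Choose $e\in\Phi$, and name the circuits so that $e\in B'\cap C'$.

The set $R-e$ is independent, and $A-e$ contains $B$ and $C$. So $A-e$ has nullity two. By Lemma 4, after exchanging the roles of $i$ and $j$ if necessary, either $f_{A-e}=f_Bf_C$, or $B\oplus C$ is a circuit and $f_{A-e}=f_Bf_{B\oplus C}$.

Fix the values of $R-e$, and let $p$ be $f_A$ as a function of $i,j,e$. It is the density of their conditional distribution. There are nonzero constants $b,b',c,c'$ with
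$$E_jp=(1+b\chi_i)(1+b'\chi_i\chi_e),\qquad E_ip=(1+c\chi_j)(1+c'\chi_j\chi_e).$$
Computing $E_iE_jp$ in both orders gives $bb'=cc'$. Under $p$, the variables $i,j$ are independent given $e$. By (F2), each is dependent on $e$. By (F1) they cannot be marginally independent, which excludes $f_{A-e}=f_Bf_C$. Therefore
$$E_ep=(1+b\chi_i)(1+t\chi_i\chi_j),\qquad t\ne0 .$$
Computing $E_iE_ep$ in both orders gives $c=bt$, and so $b'=tc'$.

The positive function
$$q=(1+b\chi_i)(1+t\chi_i\chi_j)(1+c'\chi_j\chi_e)$$
now has the same three two-variable marginals as $p$. We finish with the uniqueness argument for tables without three-way interaction [2]. Both $\log p$ and $\log q$ are sums of functions of two variables, so
$$E_0[(p-q)(\log p-\log q)]=0 .$$
The integrand is nonnegative and vanishes only where $p=q$. Hence $p=q$. But $\nabla_i\nabla_j\log p=0$, whereas $\nabla_i\nabla_j\log q\ne0$ by (F2). ∎

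Theorem 11 completes the classification.

**Theorem 11** *A strictly positive binary PDM is non-recursive if and only if it is a check model. The rooted graph and its weights are unique, and the collectively dependent sets are the bonds of the graph. The PDM is pairwise independent exactly when every bond has at least three edges.*

*Proof.* By Lemmas 8 and 9 and the uniqueness of representing graphs, it remains to show that in a strictly positive non-recursive binary PDM every set $A$ is represented. We use induction on $|A|$.

An independent set is represented by loops, and a circuit by a graph with one check. Any other set has a separated pair $i,j$. Take $H_0,H_1,H_2$ as in Lemma 10. If $i$ is a loop of $H_1$, then $f_A=f_{A-i}$, and we add a loop to $H_2$. The same applies to $j$. So assume that neither is a loop.

Let $\mathcal F$ consist of:

- the stars of the checks of $H_0$ other than $u,w$;
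- the stars of $H_1$ that contain $i$;
- the stars of $H_2$ that contain $j$.

Since (a) is excluded, (1) gives $f_A=\prod_{C\in\mathcal F}f_C$.

We claim that every variable lies in at most two members of $\mathcal F$. This is clear for $i$ and $j$. If $e\in R$ lies in $n_l$ stars of $H_l$, then it lies in $n_1+n_2-n_0$ members.

Suppose $e$ is not a loop of $H_0$. Then $n_1=n_0$, except when $u=r$ and $e$ meets $i$, in which case $n_0=1$ and $n_1=2$. The corresponding statement holds for $n_2$. A total above two would therefore give (b).

Suppose $e$ is a loop of $H_0$. Then $n_1=0$ unless $e$ is parallel to $i$. In that case $n_1=1$ if $u=r$, and $n_1=2$ otherwise. The corresponding statement holds for $n_2$. A total above two would therefore give (a) or (c). This proves the claim.

As in Mac Lane's construction of a dual graph [6], make one check for each member of $\mathcal F$. A variable in two members joins their checks, a variable in one joins its check to $r$, and a variable in none is a loop. The resulting graph $H$ has stars $\mathcal F$. It is connected because $H/j=H_1$ is connected. Hence it represents $A$. ∎

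## 5 When is recursive embedding forced?

Call a three-variable PI submodel a *PI triple*. If zero probabilities are allowed, a non-recursive pairwise independent binary model can have $n(n-1)/6$ PI triples. To see this, use all $n=2^d-1$ nonzero vectors of $\mathrm{GF}(2)^d$ in Theorem 5. Theorem 12 shows that strict positivity reduces the maximum to a linear one.

**Theorem 12** *If a strictly positive, pairwise independent PDM over $n$ binary variables has more than $4(n-1)/5$ PI triples, then one of its PI submodels properly contains another. For every $t\ge1$, there is a strictly positive, pairwise independent, non-recursive PDM with $5t+1$ binary variables and $4t$ PI triples.*

*Proof.* Suppose the PDM is non-recursive, and let $H$ be its graph from Theorem 11. Every nonempty cut of $H$ has at least three edges. Call a set $U$ of checks *tight* if $|\delta(U)|=3$. Tight sets are connected and correspond one-to-one to PI triples. Let $T$ be their number. We prove $n\ge1+5T/4$ by induction on the number of checks. We may assume $T\ge1$.

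*Splitting.* Suppose the checks split into two nonempty parts with at most one edge between them. Each component of each part is then adjacent to $r$. Contracting all edges not incident with one part, and then doing the same for the other part, gives two smaller admissible graphs with $n'+n''\le n+1$ edges in total. A set of checks meeting both parts has a cut of size at least $3+3-2$, so it is not tight. Induction gives the bound.

Assume from now on that no such split exists. Then $H-r$ is connected, and each of its edges lies on one of its cycles.

*Tight sets do not cross.* Suppose tight sets $U,W$ intersect and neither contains the other. The standard cut inequalities give
$$|\delta(U\cap W)|+|\delta(U\cup W)|\le6,\qquad|\delta(U\setminus W)|+|\delta(W\setminus U)|\le6 .$$
All four cuts therefore have size three. But then $\delta(U)=\delta(U\cap W)\oplus\delta(U\setminus W)$ has even size, a contradiction. Also, the cuts of two distinct tight sets share at most one edge, since their symmetric difference is a nonempty cut.

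*Counting edges inside a tight set.* The *children* of a tight set $U$ are its maximal tight proper subsets $U_1,\dots,U_m$. They are disjoint. Let $\nu(U)$ count the edges in $\bigcup_l\delta(U_l)\setminus\delta(U)$. For each such edge, $U$ is the smallest tight set containing both ends, so no edge is counted for two sets.

Each edge lies in at most two of the cuts $\delta(U),\delta(U_1),\dots,\delta(U_m)$. Hence
$$\nu(U)\ge3(m-1)/2,$$
with equality only if the children partition $U$. Since cuts share at most one edge, we also have $\nu(U)\ge2$ for $m=1$ and $\nu(U)\ge3$ for $m=2$. It follows that
$$\nu(U)\ge5m/4\tag{5}$$
unless $(m,\nu(U))$ is $(5,6)$ or $(3,3)$. In these two cases, contracting each child and the complement of $U$ gives an admissible, simple, cubic, 3-edge-connected graph on $m+1$ vertices.

For $m=5$, this graph is 3-connected, because vertex and edge connectivity agree for cubic graphs. Some check is not adjacent to the root. The other four checks form a connected set whose removal disconnects the graph. This contradicts admissibility.

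For $m=3$, the graph is $K_4$. Suppose an edge of $\delta(U)$ is not incident with $r$. It lies on a cycle of $H-r$, which uses exactly two edges of $\delta(U)$, say those at $U_1$ and $U_2$. The vertices of this cycle outside $U$, together with $U_2\cup U_3$, form a connected set of checks that separates $U_1$ from $r$. This again contradicts admissibility. So all edges of $\delta(U)$ are incident with $r$, and $U$ is the set of all checks.

*Summing.* If this last exception occurs, then (5) holds for every other tight set, and
$$n\ge3+3+\tfrac54(T-4)=1+\tfrac54T .$$
Otherwise let $s$ be the number of maximal tight sets. The union of their cuts has at least $3,5,6$ edges for $s=1,2,3$, and at least $3s/2$ edges for $s\ge4$. In every case it has at least $1+5s/4$ edges, none counted by any $\nu(U)$. Summing (5) contributes another $5(T-s)/4$. This proves the bound.

*Sharpness.* Join $t$ disjoint triangles in a chain by $t-1$ edges with distinct ends. Join every vertex that still has degree two to $r$. The graph has $5t+1$ edges. A connected set of checks meeting $s$ triangles has a cut of size at least $3s-2(s-1)\ge3$. The $3t$ checks and the $t$ triangles are tight.

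To check admissibility, let $v$ be a check not adjacent to $r$. Removing $v$ divides $H-r$ into two parts, each containing a neighbor of $r$. A connected set of checks avoiding $v$ lies in one part, so $v$ reaches $r$ through the other. Fair variables with $\theta_v=1/2$ give the required PDM. ∎

## 6 Models not learnable by RML

RML with parameter $k$ starts from the empty graph over $N$ and runs stages $j=1,\dots,k$. During stage $j$, it adds sets of at most $j$ links that keep the graph chordal and lower the entropy of the fitted decomposable Markov network. The stage ends only when no set of $j$ links does so. As in [9], we assume exact probabilities and threshold zero. A graph is an *I-map* if separation in it implies conditional independence.

For a pairwise independent PI model, the blocks of the minimum partition are singletons, so the conditions that [9, Theorem 16] places on blocks are vacuous. That theorem then asserts that RML returns an I-map whenever each PI submodel has at most $k$ uncovered links. Proposition 13 shows that the assertion fails as stated.

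**Proposition 13** *For every $m\ge7$, there is a strictly positive, pairwise independent, non-recursive PDM over $2m$ binary variables in which every PI submodel has at most four uncovered links, but RML returns no I-map for any $k<m$, however ties are broken.*

*Proof.* Let $H$ be a wheel with hub $r$ and rim $v_1,\dots,v_m$. Write $\delta(v_l)=\{x_l,y_l,x_{l+1}\}$, where $y_l$ is the spoke and indices are taken modulo $m$. Use fair variables and $\theta_v=1/2$. By Lemma 8, the PI submodels are the cuts of proper arcs of the rim, and the set of all spokes.

A star has three links. In the cut of a longer arc, a link is covered by a shorter arc unless it joins one of the two variables at the first check to one of the two at the last. At most four links are therefore uncovered. Any two spokes lie in the cut of an arc, and this cut can be chosen with at most $\lfloor m/2\rfloor+3<m$ variables. So the set of all spokes has no uncovered link.

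For a proper subset $L$ of the indices, let $G_L$ be the graph over $N$ consisting of a triangle on $\delta(v_l)$ for each $l\in L$. It is chordal, and it is an I-map of the distribution $Q_L$ with density $\prod_{l\in L}f_{\delta(v_l)}$. Call $y_l$ *missing* if $l\notin L$. By Lemma 2, $P$ and $Q_L$ agree on every set that contains no circuit through a missing spoke. Hence a chordal supergraph of $G_L$ has the same fitted distribution $Q_L$ unless it completely connects such a circuit.

Missing spokes are isolated in $G_L$, and the only triangles of $G_L$ are stars. Completing such a circuit therefore takes exactly three links if it is a star, and at least four otherwise. So the first two stages add nothing. The third adds stars one at a time, each lowering the entropy, until one remains. The last star cannot be added because it would close a chordless cycle. Say that $y_m$ is the missing spoke.

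The graph now contains the induced path $x_1,\dots,x_m$. Completing the set of all spokes takes $\binom m2\ge m$ links. Every other circuit through $y_m$ consists of two variables $x_a,x_b$ with $a<b$, and $m-(b-a)$ spokes. Completing it takes $m-(b-a)+1$ new links at $y_m$. Making $x_a,x_b$ adjacent in a chordal graph takes at least $b-a-1$ further links among $x_a,\dots,x_b$. The total is at least $m$.

Thus for $k<m$ some spoke stays isolated. It is not independent of the other variables, so the output is not an I-map. ∎

## 7 Conclusion

For pairwise independent models without recursive embedding, how far the acyclicity theorem of [9] can be strengthened depends on the number of values. Three values allow every DAG. Two values allow exactly the circuit families of simple binary matroids. Two values together with strict positivity allow only check models, which have at most $4(n-1)/5$ PI triples.

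Even among check models, the number of uncovered links does not bound the lookahead that RML needs, because it ignores the links required for chordality. A corresponding classification for partial PI submodels that contain dependent pairs remains open.
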